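\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Limit Sets and Exact Exponential Rates for\\ Tame Riemannian Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, on the exponential scale, the long-run behavior of retracted stochastic subgradient descent for a nonsmooth tame function on a compact Riemannian manifold. The noise is nondegenerate, and its law may jump across an arbitrary tame set. For regular diminishing steps with $\alpha_k\log k\to0$, we find the exact exponential order of the probability of ending in each set of local minimizers. For $\alpha_k\log k\to\rho>0$, convergence fails, and the limit set is a sublevel set at height $\rho$ of an energy function, up to points at that height. For constant steps, the invariant measure satisfies a full large deviation principle whose rate function vanishes only at local minimizers. No smoothness, weak convexity, genericity or isolation of critical points is assumed.
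\end{abstract}

\section{Introduction}
Let $\CM$ be a Riemannian manifold. We are concerned with the problem
\[
\min_{x\in\CM}F(x):=\BE[f(x,\xi)],
\]
where $F$ is Lipschitz and tame but need not be differentiable. Sparse principal component analysis on a Stiefel manifold is of this form, and so is the training of a ReLU network with weights on spheres. The standard method is Retracted SGD,
\begin{equation}\label{eq:sgd}
x_{k+1}=R_{x_k}\bigl(-\alpha_k\,\iota g(x_k,\xi_{k+1})\bigr).
\end{equation}
Here $R$ is a retraction, $g$ is a sampled subgradient, and $\iota:T^*\CM\to T\CM$ is the musical isomorphism.

Aspman, Kungurtsev and Roohi Seraji \cite{AKR} give two convergence theorems for \eqref{eq:sgd}, extending the Euclidean theory of \cite{BHS,DDKL,BP,BiHS}. For square summable steps, limit points are critical and the function values converge \cite[Theorem 3]{AKR}. For a constant step $\alpha$, the long-run probability of being $\eps$-far from the critical set $\CZ=\{x:0\in\partial F(x)\}$ tends to zero with $\alpha$ \cite[Theorem 6]{AKR}. These theorems do not say which critical points are selected, with what probability, or what happens when the steps decrease too slowly.

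Later work on nonsmooth tame functions treats convergence of the deterministic iterates \cite{LS} and their rates \cite{CS}. Li and Hu \cite{LH} show that additive noise of full support prevents convergence to a prescribed point that is not critical for the limiting subdifferential. The work closest to ours is that of Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM,AIMM2}. They obtain exponential asymptotics for the invariant measure and the hitting times of constant step SGD on $\BR^n$, through Freidlin--Wentzell theory \cite{FW}, when the objective and the noise depend smoothly on $x$.

Without smoothness, \eqref{eq:sgd} is a Markov chain with discontinuous statistics. For such chains there is a general large deviation upper bound \cite{DEW}. The matching lower bounds that we know of in the literature concern special geometries, such as a hyperplane \cite{AH} or the faces of an orthant \cite{DE,IR}. A tame function has intersecting curved creases and cusps, and it may have continua of nonsmooth critical points.

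\subsection{Contributions}
\paragraph{The Geometric Tool}
Theorem \ref{th:chain} shows that optimal costs of chains with a definable step cost are uniform limits of definable functions. It yields a quasipotential $V$ for \eqref{eq:sgd} without a formula for the cost of moving along a crease.

\paragraph{The Diminishing Stepsize Theory}
Theorem \ref{th:dim} sharpens \cite[Theorem 3]{AKR}. It gives matching upper and lower exponential bounds on the probability of each minimizing outcome. It also describes the limit set for steps of order $1/\log k$, where the conclusion of that theorem breaks down.

\paragraph{The Constant Stepsize Theory}
Theorem \ref{th:const} replaces the qualitative limit of \cite[Theorem 6]{AKR} by the exact exponential rate for every open set. It is the nonsmooth counterpart of \cite[Theorems 1--4]{AIMM}. To our knowledge, no result of this precision has appeared for general nonsmooth tame objectives.

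These stronger conclusions use stronger hypotheses than \cite{AKR}: the manifold is compact, the oracle is jointly tame, the noise has a nondegenerate density, and the steps vary regularly.

\paragraph{Outline}
Section \ref{s:back} collects the background, Section \ref{s:chain} states the geometric theorem, and Section \ref{s:sa} states the results on the algorithm. The proofs are in the Appendix.

\section{Background on Riemannian and Tame Geometry}\label{s:back}
Throughout, $\CM$ is a compact connected real analytic manifold of dimension $m\ge1$, with a smooth Riemannian metric and a smooth retraction $R:T\CM\to\CM$. Neither the metric nor $R$ needs to be tame. We embed $\CM$ analytically in $\BR^n$. The Euclidean distance $|x-y|$ is comparable to the Riemannian distance $\bd(x,y)$, and $B(S,\delta)$ is the open $\delta$-neighborhood of $S$. The positive constants $c,C$ may change from line to line.

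\emph{Tame} refers to a fixed analytic-geometric category. Its relatively compact sets are definable in an o-minimal structure containing the restricted analytic functions \cite{DM}, and \emph{definable} refers to that structure. We freely use $C^1$ cell decomposition, definable choice and uniform finiteness in families \cite{DM}. In particular, a bounded definable function of $\alpha>0$ has a limit as $\alpha\to0$. A definable set has finitely many connected components, each connected by definable piecewise $C^1$ paths.

A locally bounded set-valued map $D$ with closed graph and nonempty values is a \emph{conservative field} for a Lipschitz function $G$ if, along every absolutely continuous curve $\gamma$ and at almost every time, $(G\circ\gamma)'=\langle d,\dot\gamma\rangle$ for all $d\in D(\gamma)$ \cite{BP}. We need the following known facts.
\begin{enumerate}
\item[(T1)] If $G$ is definable and Lipschitz, its Clarke subdifferential $\partial G$ is conservative and $G$ has finitely many critical values \cite{DDKL,BP}. Moreover, $\langle\nabla G(z),z\rangle=G(z)-G(0)+o(|z|)$ as $z\to0$ through points of differentiability \cite{BDL}.
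\item[(T2)] A real-valued pointwise limit of members of one definable family of functions is definable. This is a standard form of the Marker--Steinhorn theorem \cite{MS,D}.
\item[(T3)] Let $(G_a)_{a>0}$ be a definable family of uniformly Lipschitz functions on $\BR^m$ with $G_a\to H$ as $a\to0$. Then
\[
D(u)=\operatorname{conv}\{\lim v_j:\ v_j\in\partial G_{a_j}(u_j),\ a_j\to0,\ u_j\to u\}
\]
is a definable conservative field for $H$ \cite[Theorem 1.1 and Proposition 3.6]{S}.
\item[(T4)] If $\phi(z,s)$ is bounded and definable and $\nu$ is a Borel probability measure, then $\int\phi(z,s)\nu(\rd s)$ is a limit, uniform in $z$, of finite averages $l^{-1}\sum_{i\le l}\phi(z,s_i)$. This is the Vapnik--Chervonenkis theorem \cite{VC}, since definable families have finite VC dimension \cite{L}. Its use for definable approximation of integrals goes back to \cite{KM}.
\end{enumerate}

\section{Tame Chain Costs}\label{s:chain}
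For $w:X\times X\to\BR_+$, let $w^*(x,y)$ be the infimum of $\sum_iw(z_i,z_{i+1})$ over finite chains $x=z_0,\dots,z_p=y$ in $X$. Since $p$ is unbounded, $w^*$ need not be definable when $w$ is.

\begin{theorem}\label{th:chain}
Let $(X_\tau)$ be a definable family of subsets of a fixed closed ball of $\BR^n$. Let $(w_\tau)$ be a definable family of functions on $X_\tau\times X_\tau$ with $|x-y|\le w_\tau(x,y)\le K|x-y|$. Then $(\tau,x,y)\mapsto w_\tau^*(x,y)$ is a uniform limit of definable functions.
\end{theorem}

The statement is modeled on the theorem of Kurdyka and Orro \cite{KO} on the inner distance of a subanalytic set. Here the cost may depend discontinuously on the position, direction and length of a step.

\section{Stochastic Approximation on a Manifold}\label{s:sa}
\subsection{Definitions and standing assumptions}
The samples $\xi_k$ are independent with a common Borel law $\mu$ on $\BR^p$, and $g(x,s)\in T_x^*\CM$. The next two assumptions are in force for the rest of the paper.

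\begin{assumption}[Tameness]\label{as:tame}
$F$ is Lipschitz and tame, the graph of $g$ is tame, and $\int g(x,s)\mu(\rd s)=\rd F(x)$ for almost every $x$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For every $x$, the vector $-\iota g(x,\xi)$ has a density $q(x,\cdot)$ on $T_x\CM$. Uniformly in $x$,
\[
q(x,v)\le Ce^{-c\|v\|^2},\qquad |q(x,v)-q(x,v')|\le C\|v-v'\|,\qquad q(x,0)\ge c.
\]
\end{assumption}

\begin{remark}
No continuity in $x$ is required. Suppose that the $f(\cdot,s)$ are uniformly Lipschitz and that $g$ is a bounded tame selection of conservative fields for them, as in minibatch backpropagation. Then $g$ is unbiased almost everywhere, by \cite[Theorem 1]{BP} and Fubini's theorem. Now add $\sigma\langle\zeta,x\rangle$ to $f$, with $\zeta$ standard Gaussian in $\BR^n$ and any $\sigma>0$. This leaves $F$ unchanged and enforces Assumption \ref{as:noise}. A perturbation with positive density is also how the minorization condition is obtained in \cite{AKR,BiHS}.
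\end{remark}

The \emph{slope} of $F$ at $x$ is $\limsup_{y\to x}(F(x)-F(y))^+/|x-y|$. Let $A$ be the set of limits of sequences along which the slope tends to zero. It is compact and definable, contains the local minimizers, and is contained in $\CZ$. By (T1), $F$ is constant on each connected component of $A$.

A \emph{well} is a component of $A$ consisting of local minimizers. The wells $L_i$, $i\in\CI$, form a finite nonempty family. Each has a neighborhood in which $F>F(L_i)$ outside $L_i$, because nearby points with the same value are local minimizers too.

A positive nonincreasing sequence of steps is a \emph{$\kappa$-fine schedule} if $\alpha_0\le\kappa$ and $\alpha_{j+1}^{-1}-\alpha_j^{-1}\le\kappa$ for all $j$. Constant steps at most $\kappa$ are $\kappa$-fine, and so are the tails of a $\kappa$-fine schedule. In statements about schedules we write $\alpha=\alpha_0$, and ``for fine schedules'' means for all $\kappa$-fine schedules with $\kappa$ small enough.

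\begin{proposition}\label{pr:S}
For every $u\in C(\CM)$ and $t\ge0$ there is $S_tu\in C(\CM)$ such that
\[
\alpha\log\BE_x\exp\bigl(u(x_{\lfloor t/\alpha\rfloor})/\alpha\bigr)\longrightarrow S_tu(x)\qquad(\kappa\to0),
\]
uniformly over $\kappa$-fine schedules, $x\in\CM$ and bounded $t$.
\end{proposition}

Such nonlinear semigroups are a standard tool in large deviations \cite{FK}. Borrowing from weak KAM theory, call $u\in C(\CM)$ a \emph{subsolution} if $S_tu\le u$ for all $t$, and define the quasipotential
\[
V(x,y)=\sup\{u(y)-u(x):\ u\text{ is a subsolution}\}.
\]
It is nonnegative and Lipschitz. When an argument is a set, we take the infimum over that set. Put $V_{ij}=V(L_i,L_j)$. Following \cite{FW}, for $i\in I\subset\CI$ let $E_i^I$ be the least total weight of a spanning tree on $I$ directed towards $i$, where the edge $j\to l$ has weight $V_{jl}$. Set
\[
W_I(y)=\min_{i\in I}\bigl(E_i^I+V(L_i,y)\bigr)-\min_{i\in I}E_i^I .
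\]

\subsection{Diminishing stepsize}
\begin{theorem}[Limit set and its law]\label{th:dim}
Let $(\alpha_k)$ be positive and nonincreasing, with
\[
\alpha_{k+1}^{-1}-\alpha_k^{-1}\to0,\qquad\alpha_k\log k\to\rho\in[0,\infty).
\]
Let $\Lambda$ be the set of limit points of \eqref{eq:sgd}.
\begin{enumerate}
\item Suppose $\rho=0$. Almost surely $F(x_k)$ converges and $\Lambda\subset A$. For every nonempty open set $O$ and every well $L_i$, uniformly in $x$,
\begin{align}
\alpha_k\log\BP(x_j\in O\text{ for some }j\ge k\mid x_k=x)&\to-V(x,O),\label{eq:ever}\\
\alpha_k\log\BP(\Lambda\subset L_i\mid x_k=x)&\to-V(x,L_i).\label{eq:law}
\end{align}
\item Suppose $\rho>0$, and let $I=\{i:L_i\cap\Lambda\ne\emptyset\}$. Almost surely $I\neq\emptyset$ and
\begin{equation}\label{eq:limitset}
\{W_I<\rho\}\subset\Lambda\subset\{W_I\le\rho\}.
\end{equation}
The set $I$ is a singleton if $\rho<V_{ij}$ for all $i\ne j$, and $I=\CI$ if $\rho>V_{ij}$ for all $i,j$. If $F$ is not constant, then almost surely $F(x_k)$ does not converge and $\Lambda\not\subset\CZ$.
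\end{enumerate}
\end{theorem}

Part 1 covers $\alpha_k=a(k+1)^{-b}$ for all $0<b<1$. Its almost sure assertion, with $\CZ$ in place of $A$, is what the method of \cite{BHS} gives for sub-Gaussian noise. The main content of the theorem is \eqref{eq:ever}--\eqref{eq:limitset}. In particular, \eqref{eq:ever} gives the exact exponent in lock-in estimates of the kind studied for smooth dynamics in \cite{B}.

\subsection{Constant stepsize}
\begin{theorem}[Invariant measure]\label{th:const}
For every small constant step $\alpha$, the law of $x_k$ converges in total variation, from any initial law, to a unique invariant probability $\pi_\alpha$. For every nonempty open set $O$,
\[
\lim_{\alpha\to0}\alpha\log\pi_\alpha(O)=-\inf_OW_\CI .
\]
The zero set of $W_\CI$ is the union of the wells $L_i$ for which $E_i^\CI$ is minimal.
\end{theorem}

Since $W_\CI$ is continuous, this is a full large deviation principle. If $O=\{\bd(\cdot,\CZ)>\eps\}$ is nonempty, the probability in \cite[Theorem 6]{AKR} is therefore $\exp(-(c_\eps+o(1))/\alpha)$, with $c_\eps=\inf_OW_\CI>0$.

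\section{Discussion and Conclusions}
One Lipschitz function $V$ governs both stepsize regimes. It depends on the noise as well as on $F$, and we have no closed formula for it. Some nondegeneracy of the noise is needed: with small bounded noise, SGD can converge to a point of $\CZ\setminus A$ \cite{LH}. Our results do not cover noncompact manifolds or purely discrete noise, both of which \cite{AIMM} allows in the smooth Euclidean case. They also exclude the steps $a/k$, which change by a constant factor over one unit of time $\sum\alpha_k$.

\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{th:chain}}
We suppress $\tau$. The sets and costs constructed below are definable in $\tau$, and the constants do not depend on it.

\paragraph{The induction.}
A \emph{$k$-sheet} is a set which, after a permutation of coordinates, is the image of a $C^1$ map $\Phi(a)=(a,\varphi(a))$ on an open set $U\subset\BR^k$, with $\|D\Phi\|\le n$. A definable family of dimension at most $k$ is a union of finitely many families of $k$-sheets and a family of smaller dimension. To see this, split the $k$-dimensional $C^1$ cells according to the largest Pl\"ucker coordinate of their tangent space. Then decompose again, listing the corresponding $k$ coordinates first. The entries of $D\varphi$ are ratios of Pl\"ucker coordinates, so they are at most one in absolute value.

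We argue by induction on $k$, and for fixed $k$ on the number of $k$-sheets. If $k=0$, the cardinality of $X$ is bounded and $w^*$ is definable. Otherwise write $X=\Phi(U)\cup X'$, where $X'$ has one $k$-sheet fewer.

We may add the frontier of $\Phi(U)$ to $X'$, since it has dimension less than $k$. Moves involving a new point get the cost $K|x-y|$. This leaves $w^*$ unchanged at the old points, because an excursion through new points can be replaced by a direct move.

\paragraph{Colors.}
Fix $\eps\in(0,1)$ and an $\eps$-net $(e_j,\kappa_j)_{j\le J}$ of $\mathbb S^{n-1}\times[1,K]$. A move $(x,y)$ of length $\ell=|y-x|>0$ has \emph{color} $j$ if
\[
|y-x-\ell e_j|\le\eps\ell,\qquad|w(x,y)-\kappa_j\ell|\le\eps\ell .
\]
Let $r_j(a)\in[0,\infty]$ be the infimum of the lengths of the moves of color $j$ starting at $\Phi(a)$. Put $\eta=\eps/(7J)$. Cell decomposition gives an open set $U'\subset U$, with $\dim(U\setminus U')<k$, such that on each of its components each $r_j$ is of one of three types:
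\begin{enumerate}
\item[(a)] $r_j=\infty$;
\item[(b)] $r_j$ is $C^1$ and $|\nabla r_j|\le\eta$;
\item[(c)] $r_j$ is $C^1$ and $|\partial_ir_j|\ge\eta/n$ for a fixed $i$.
\end{enumerate}
The induction hypothesis applies to $Y=X'\cup\Phi(U\setminus U')$. Let $\Delta(x)$ be the distance from $x$ to $Y$. For $0<5h<\Delta(x)$, the set $X(x,h)=X\cap\overline{B(x,5h)}$ lies in $\Phi(U')$ and is compact. Call $j$ \emph{available at $(x,h)$} if every point of $X(x,h)$ starts a move of color $j$ and length at most $\eps h/J$.

\emph{Claim.} There is $\delta>0$ such that, whenever $\Delta(x)>0$, some $h=h(x)\in[\delta\Delta(x),\Delta(x)/5)$ has the following property. The colors of all moves of length at most $h$ starting in $X(x,h)$ are available at $(x,h)$.

Write $x=\Phi(a)$ and $\Delta=\Delta(x)$. The largest open ball around $a$ inside $U'$ has a boundary point outside $U'$, and the limit of $\Phi$ at that point belongs to $Y$. Hence $B(a,\Delta/n)\subset U'$. For type (c), moving along the $i$th axis and using $r_j\ge0$ gives $r_j\ge\eta\Delta/(2n^2)$ on $B(a,\Delta/(2n))$.

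Put $h_0=\eta\Delta/(20n^2)$. The intervals $(\eta h,2h]$ with $h=h_0(\eta/2)^i$, $0\le i\le J$, are disjoint. Choose one that contains none of the $J$ numbers $r_j(a)$. If a move of color $j$ and length at most $h$ starts in $X(x,h)$, then $r_j$ must be of type (b). So $r_j(a)\le h+5\eta h\le2h$, and therefore $r_j(a)\le\eta h$. It follows that $r_j\le6\eta h<\eps h/J$ on $\overline{B(a,5h)}$. This proves the claim.

\paragraph{Shortcuts.}
A \emph{shortcut} from $x$ to $y\in X$ consists of $h\in(0,\Delta(x)/5)$ and numbers $\ell_j\ge0$, which vanish unless $j$ is available at $(x,h)$, such that
\[
\sum\ell_j\le h,\qquad\Bigl|y-x-\sum\ell_je_j\Bigr|\le\eps h .
\]
Its price is $\sum\kappa_j\ell_j+7K\eps h$. We show that the price is at least $w^*(x,y)$.

Starting at $x$, treat the colors with $\ell_j>0$ in turn. If $z_0$ is the current point, consider the pairs $(z,s)\in X\times[0,\ell_j+\eps h/J]$ with
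\[
|z-z_0-se_j|\le\eps s,\qquad w^*(z_0,z)\le(\kappa_j+\eps)s .
\]
All points met in this way are within $4h$ of $x$, and $w^*$ is Lipschitz, so the pairs form a compact set. Move to a pair with maximal $s=s_j$. Then $s_j\ge\ell_j$, since otherwise an available move could be appended. We have $\sum s_j\le2h$, so the last point is within $4\eps h$ of $y$. The total cost, including a final move to $y$, is at most the price.

Let $w_1$ be the minimum of $w$ and the infimum of the prices of shortcuts. It is definable, and $w^*\le w_1\le w$.

\paragraph{Reduction to $Y$.}
Take a chain of $w$-cost $\Gamma$, and cut it into consecutive groups as follows. A group starting at $x$ is a single move if $\Delta(x)=0$. Otherwise it ends as soon as its length reaches $h(x)$, or when the chain ends.

In the second case, assign a color to each move of the group except the last, and let $\ell_j$ be the total length of color $j$. By the claim this defines a shortcut. Its price exceeds the cost of those moves by at most $8K\eps h(x)$. Thus each group becomes at most two $w_1$-moves, and the total cost grows by at most $8K\eps(\Gamma+\operatorname{diam}X)$.

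Every group except the last has length at least $\delta\Delta(x)$, where $x$ is its starting point. Arrange these groups in consecutive batches of $N$. In each full batch, insert a detour to $Y$ and back at the start of the shortest group. The detours cost at most $3K\Gamma/(\delta N)$ in total. In the resulting chain, the endpoints and the visits to $Y$ are separated by at most $4N+2$ moves.

Let $w_2$ be the infimum of the $w_1$-cost over chains of at most $4N+2$ moves. It is definable and $w^*\le w_2\le w$. Put
\[
w_3(x,y)=\min\Bigl\{w_2(x,y),\ \inf_{x',y'\in Y}\bigl[w_2(x,x')+(w_2|_{Y\times Y})^*(x',y')+w_2(y',y)\bigr]\Bigr\}.
\]
For $N\ge1/(\delta\eps)$ we have shown that $w^*\le w_3\le w^*+C\eps$, where $C$ depends only on $K$ and the ball. By the induction hypothesis, $w_3$ is a uniform limit of definable functions. Since $\eps$ is arbitrary, so is $w^*$. \qed

\subsection{Proof of Proposition \ref{pr:S}}
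Until the last paragraph of this subsection the step is constant. Let $P_\alpha$ be the transition kernel. The maps $R_x$ are uniformly local diffeomorphisms at $0$, and $\bd(x,R_x(v))\le C\|v\|$. So Assumption \ref{as:noise} gives
\begin{equation}\label{eq:kernel}
c\alpha^{-m}\mathbf 1_{\bd(x,y)\le c\alpha}\,\rd y\le P_\alpha(x,\rd y)\le C\alpha^{-m}e^{-c\bd(x,y)^2/\alpha^2}\rd y+\nu_x(\rd y),
\end{equation}
where $\nu_x$ has mass at most $Ce^{-c/\alpha^2}$. For $\psi\ge0$, let $\bar\psi(y)$ be its average over $B(y,c_0\alpha)$, with $c_0$ small. Applying the lower bound along a geodesic gives
\begin{equation}\label{eq:steer}
P_\alpha^j\psi(x)\ge e^{-Cj}\bar\psi(y)\qquad\text{if }j\ge1+\bd(x,y)/(c_0\alpha).
\end{equation}

\begin{lemma}\label{le:lip}
Let $u$ be Lipschitz, $\psi_k=P_\alpha^ke^{u/\alpha}$ and $U(t,x)=\alpha\log\psi_{\lfloor t/\alpha\rfloor}(x)$. There is $K$ such that, for small $\alpha$, $|U(z)-U(z')|\le K(\alpha+|z-z'|)$ on $\BR_+\times\CM$.
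\end{lemma}
\begin{proof}
The Gaussian tails give $e^{-C}\psi_0\le\psi_1\le e^C\psi_0$. Applying $P_\alpha^k$ gives $e^{-C}\psi_k\le\psi_{k+1}\le e^C\psi_k$, which is the estimate in time. With \eqref{eq:steer} it also gives $\bar\psi_k(y')\le e^{C(1+\bd(x,y')/\alpha)}\psi_k(x)$. By \eqref{eq:kernel} and Fubini's theorem,
\[
\psi_k(y)\le e^CP_\alpha\psi_k(y)\le C\alpha^{-m}\int e^{-c\bd(y,y')^2/\alpha^2}\bar\psi_k(y')\,\rd y'+Ce^{-c/\alpha^2}\sup\psi_k .
\]
Since $\sup\psi_k\le e^{2\|u\|_\infty/\alpha}\psi_k(x)$, the right side is at most $e^{C(1+\bd(x,y)/\alpha)}\psi_k(x)$.
\end{proof}

Call a bounded function $\phi(\alpha,z)$ \emph{approximable} if for each $\eps>0$ some definable function is within $\eps$ of it for all $z$ and all small $\alpha$. This class is stable under uniform limits, products, definable substitutions in $z$, and composition with continuous functions. By (T4), it is also stable under integration against a fixed finite measure.

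\begin{lemma}\label{le:approx}
Let $\vartheta(v)=\min(1,(2-|v|)^+)$. For fixed $N$, the function $p_\alpha(x,y)=\BE_x\vartheta((x_N-y)/\alpha)$ is approximable.
\end{lemma}
\begin{proof}
It suffices to treat $x$ in a compact definable subset of a definable chart $\chi$. In coordinates, the density of $g(x,\xi)$ is uniformly Lipschitz. On bounded sets of $v$ it is therefore a uniform limit of the functions
\[
\mu\{s:|s|\le L,\ |g(x,s)-v|\le r\}/\operatorname{vol}B(0,r),
\]
and it is approximable by (T4). Approximating the matrix of the metric by polynomials, and using the Lipschitz property again, we see that the coordinate density $\hat q(x,v)$ of $-\iota g(x,\xi)$ is approximable for bounded $v$.

In the chart, $v\mapsto(R_x(\alpha v)-x)/\alpha$ tends to the identity in $C^1$ on bounded sets, uniformly in $x$. So the law of $(x_1-x)/\alpha$ is uniformly $o(1)$-close to $\hat q(x,v)\rd v$ in total variation. Hence $p_\alpha(x,y)$ differs from
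\[
\int_{|v_i|\le L}\vartheta\Bigl(\frac{\chi^{-1}(x+\alpha\sum_iv_i)-y}{\alpha}\Bigr)\prod_{i=1}^N\hat q\Bigl(x+\alpha\sum_{j<i}v_j,\ v_i\Bigr)\rd v_1\cdots\rd v_N
\]
by a uniformly small amount when $L$ is large and then $\alpha$ is small. This integral is approximable.
\end{proof}

\paragraph{A maximum formula.}
Let $u$ be a polynomial, and take $U$ and $K$ from Lemma \ref{le:lip}. Fix $N\ge2$ and a large constant $Q$ depending on $K$. Put $Q'=K(Q+2)$ and $b=\min(-\log p_\alpha,Q'N)$. We claim that, for $t\ge N\alpha$,
\begin{equation}\label{eq:dp}
U(t,x)=\sup_{|y-x|\le QN\alpha}\bigl[U(t-N\alpha,y)-\alpha b(x,y)\bigr]+O(\alpha\log N),
\end{equation}
with a constant independent of $N$. Start from $e^{U(t,x)/\alpha}=\BE_xe^{U(t-N\alpha,x_N)/\alpha}$. By Lemma \ref{le:lip}, for each $y$ in the supremum, $U(t,x)-U(t-N\alpha,y)$ is at least $\alpha\log p_\alpha(x,y)-3K\alpha$ and also at least $-Q'N\alpha$. This proves the lower bound.

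For the upper bound, $\BE_xe^{(K+1)|x_N-x|/\alpha}\le e^{CN}$. So the event $|x_N-x|>QN\alpha$ contributes a fraction at most $e^{(2K+C-Q)N}\le1/2$ of the expectation. Cover the remaining values of $x_N$ by $O(N^n)$ balls of radius $\alpha$ centered at admissible points $y$. Each contributes at most $p_\alpha(x,y)e^{U(t-N\alpha,y)/\alpha+2K}$. This proves \eqref{eq:dp}.

\paragraph{Passage to the limit.}
By Lemma \ref{le:approx}, there is a definable $\tilde b$ with values in $[0,Q'N]$ and $|b-\tilde b|\le1$ for small $\alpha$. On $X=[0,T]\times\CM$, call $((t,x),(t-N\alpha,y))$ a \emph{block move} if $|y-x|\le QN\alpha$, and give it the cost $w_\alpha=\alpha(N+\tilde b(x,y))$. Give every other move $(z,z')$ the cost $(K+1)|z-z'|$. The family $w_\alpha$ is definable. It is comparable to the distance, with constants independent of $\alpha$ and $N$.

Set $G(z)=\inf_{z'\in X}[U(z')+K|z-z'|]-t$ for $z=(t,x)$. This function is $(K+1)$-Lipschitz and within $K\alpha$ of $U(z)-t$. Let $\theta=C(\log N)/N$, with $N$ so large that $\theta<1$. By \eqref{eq:dp}, every move satisfies
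\[
G(z')-G(z)\le(1+\theta)w_\alpha(z,z').
\]
Also by \eqref{eq:dp}, every $z$ with $t\ge N\alpha$ starts a block move with $G(z')-G(z)\ge(1-\theta)w_\alpha(z,z')$. Sum the first inequality along arbitrary chains, and iterate the second until $t<N\alpha$. Since $w_\alpha^*$ is bounded, we obtain
\[
U(t,x)=t+\sup_{y\in\CM}\bigl[u(y)-w_\alpha^*((t,x),(0,y))\bigr]+O(\theta+N\alpha).
\]
By Theorem \ref{th:chain}, the supremum is within $\theta$ of a bounded definable function of $\alpha$, and such a function has a limit at $0$. So the upper and lower limits of $U(t,x)$ as $\alpha\to0$ differ by $O(\theta)$. Letting $N\to\infty$ shows that $U$ converges. The convergence is uniform on $X$ by Lemma \ref{le:lip}.

\paragraph{Variable steps.}
Replacing $\alpha$ by $a\alpha$ amounts to replacing $q(x,v)$ by $a^{-m}q(x,v/a)$. For every $C$,
\[
\sup_x\int e^{C\|v\|}\,|a^{-m}q(x,v/a)-q(x,v)|\,\rd v\to0\qquad(a\to1).
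\]
By Lemma \ref{le:lip}, $P_{a\alpha}\psi_k=(1+o(1))\psi_{k+1}$ as $a\to1$, uniformly in $k$, $x$ and small $\alpha$. A $\kappa$-fine schedule has $1\ge\alpha_j/\alpha\ge1/(1+\kappa T)$ for $j\le T/\alpha$. Multiplying at most $T/\alpha$ such factors changes $U$ by $o(1)$ as $\kappa\to0$. Finally, the expression in the proposition is nonexpansive in $u$ for the supremum norm, so the result extends from polynomials to $C(\CM)$. \qed

\subsection{Descent away from $A$}
The next lemma also applies at points of $\CZ\setminus A$, where the differential inclusion has constant solutions and gives no descent. The strategy, in which a stationary law for difference quotients is contradicted by an escape estimate, is that of Li and Hu \cite{LH}. We need a uniform version for state-dependent noise.

\begin{lemma}\label{le:descent}
For every $\delta>0$ there is $N$ such that, for fine schedules, $\BE_xF(x_N)\le F(x)-\alpha$ whenever $\bd(x,A)\ge\delta$.
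\end{lemma}
\begin{proof}
Otherwise, for each $N$ the inequality fails for some $N^{-2}$-fine schedule and some starting point. Along a subsequence these points tend to $x_*\notin A$, and $\max_{j\le2N}\bd(x_j,x_*)\to0$ in probability. Let $\chi:\CM\to\BR^m$ be smooth and an analytic chart near $x_*$, with $\rd\chi(x_*)$ an isometry. Let $\tilde F$ be definable and Lipschitz on $\BR^m$, and equal to $F\circ\chi^{-1}$ near $\chi(x_*)$.

Near $\chi(x_*)$ the slope of $\tilde F$ exceeds some $c_1>0$. So $u\mapsto\tilde F(z+u)+c_1|u|$ attains its minimum over a small ball $|u|\le r$ on the boundary. Thus
\begin{equation}\label{eq:slope}
\min_{|u|=r}\tilde F(z+u)\le\tilde F(z)-c_1r
\end{equation}
for $z$ near $\chi(x_*)$ and small $r$.

\emph{Step 1: a stationary limit.} Let $J$ be independent of the chain and uniform on $\{0,\dots,N-1\}$. Put
\[
G^N(u)=\frac{\tilde F(\chi(x_J)+\alpha u)-\tilde F(\chi(x_J))}{\alpha},\qquad Y_k^N=\frac{\chi(x_{J+k})-\chi(x_J)}{\alpha}.
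\]
These pairs are tight for the locally uniform and product topologies. Let $(G,Y)$ be a limit in law. Replacing $J$ by $J+1$ changes the laws by at most $1/N$ in total variation. So $(G,Y)$ has the same law as $(G(Y_1+\cdot)-G(Y_1),(Y_{k+1}-Y_1)_k)$. By uniform integrability and telescoping,
\[
\BE G(Y_1)=\lim\frac{\BE F(x_N)-F(x_0)}{N\alpha}\ge0 .
\]
By (T2), $G$ is definable. Hence $H(u)=\lim_{r\to\infty}G(ru)/r$ exists, and it is Lipschitz and positively homogeneous. By \eqref{eq:slope}, its minimum on the unit sphere is at most $-c_1$.

Given $G,Y_0,\dots,Y_k$, the increment $Y_{k+1}-Y_k$ has second moment at most $C$. It has a density which is at most $C$, and at least $c$ on $B(0,c)$. These bounds follow from \eqref{eq:kernel} by testing against continuous functions.

For $k\ge1$, its conditional mean is $-\nabla G(Y_k)$. Indeed, before the limit the mean is $-\nabla G^N(Y_k^N)+o(1)$ in $L^1$, by Assumption \ref{as:tame}. On each line parallel to the $i$th axis, $\partial_iG^N$ is bounded and has a uniformly bounded number of intervals of monotonicity. So the vector $\nabla^hG^N$ of difference quotients of step $h$ is $O(h)$-close to $\nabla G^N$ in $L^1$ of any fixed cube, uniformly. Given $G^N$, the law of $Y_k^N$ has a bounded density, up to a part of vanishing expected mass. We may therefore replace $\nabla$ by $\nabla^h$, let $N\to\infty$, and then let $h\to0$.

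\emph{Step 2: the limit has speed zero.} Let $D$ be the conservative field for $H$ given by (T3) for $G_a(u)=aG(u/a)$. It satisfies $D(tu)=D(u)$ for $t>0$. The chain rule along rays gives $\langle d,u\rangle=H(u)$ for $d\in D(u)$.

We use the following consequence of the convergence theorem for differential inclusions \cite[Section 1.4]{AC}. Consider sequences $y_{j+1}=y_j-\nabla G(y_j)+e_{j+1}$, indexed by $r\to\infty$, with $y_0=O(r)$ and $\max_{j\le r}|e_1+\dots+e_j|=o(r)$. Then a subsequence of the paths $t\mapsto y_{\lfloor rt\rfloor}/r$ converges uniformly on $[0,1]$ to a solution of $\dot\gamma\in-D(\gamma)$.

By Birkhoff's theorem, $Y_k/k\to\zeta$ and $G(Y_k)/k\to H(\zeta)$ almost surely, with $\BE H(\zeta)=\BE G(Y_1)\ge0$. By the strong law for martingales, $\gamma(t)=t\zeta$ solves the inclusion. Hence $H(\zeta)=-|\zeta|^2$, and $\zeta=0$ almost surely.

\emph{Step 3: the limit escapes at positive speed.} Condition on $G$. By the chain rule, $H$ is constant on each component of the definable set $\Sigma=\{u:|u|=1,\ H(u)u\in D(u)\}$. Choose $\beta\in(0,c_1)$ with $-\beta\notin H(\Sigma)$.

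Let $\gamma$ solve the inclusion, with $|\gamma(0)|=1$ and $H(\gamma(0))\le-\beta$. Writing $e=\gamma/|\gamma|$ and $h=H(e)$, we have $(H\circ\gamma)'=-|\dot\gamma|^2$ and
\[
|\gamma|'=-h,\qquad h'=-|\dot\gamma+he|^2/|\gamma| .
\]
So $|\gamma(1)|\ge1+\beta$. Also $h(1)<-\beta$, since otherwise $h\equiv-\beta$ and $e\in\Sigma$ at almost every time.

By the compactness statement in Step 2, there are $\eta,r_0>0$ with the following property. Suppose that $r=|Y_k|\ge r_0$, that $H(Y_k)\le-\beta r$, and that the martingale part of the next $\lfloor r\rfloor$ steps stays below $\eta r$. Then $Y'=Y_{k+\lfloor r\rfloor}$ satisfies
\[
|Y'|\ge(1+\beta/2)r,\qquad H(Y')\le-\beta|Y'|.
\]
By Doob's inequality, the condition on the martingale fails with probability at most $C/(\eta^2r)$. The radii grow geometrically, so for large $r_0$ the argument can be repeated forever with positive probability. On that event the elapsed time is at most a constant times the radius.

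The open set $\{y:|y|>r_0,\ H(y)<-\beta|y|\}$ is nonempty, and $Y$ reaches it with positive probability by the lower bound on the density. Thus $\limsup|Y_k|/k>0$ with positive probability. This contradicts Step 2.
\end{proof}

The variables $(F(x_{j+N})-F(x_j))/\alpha$ have bounded conditional exponential moments. Their conditional mean is at most $-1/2$ when $\bd(x_j,A)\ge\delta$ and $\alpha_j\ge\alpha/2$. A second order expansion of the exponential gives $\lambda=\lambda(\delta)>0$ such that, for every $T$, for fine schedules and $lN\le T/\alpha$,
\begin{equation}\label{eq:super}
\BE_x\bigl[e^{\lambda(F(x_{lN})-F(x))/\alpha};\ \bd(x_{iN},A)\ge\delta\text{ for }0\le i<l\bigr]\le e^{-\lambda l/4}.
\end{equation}
Since $F$ is bounded, for every $L$ there is $T$ such that, for fine schedules,
\begin{equation}\label{eq:visit}
\sup_x\BP_x\bigl(x_j\notin B(A,\delta)\text{ for }1\le j\le T/\alpha\bigr)\le e^{-L/\alpha}.
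\end{equation}

\subsection{Properties of the quasipotential}
The operators $S_t$ form a semigroup, by the Markov property and uniform convergence. They are monotone and nonexpansive, and they commute with finite maxima and with the addition of constants. By \eqref{eq:steer}, every subsolution satisfies $u(y)-u(x)\le C\bd(x,y)$. Thus $0\le V\le C\bd$, and $V$ satisfies the triangle inequality. In particular $V$ is Lipschitz.

The function $-V(\cdot,y)$ is a continuous infimum of subsolutions, so it is a subsolution. For a nonempty set $O$, the function $-V(\cdot,O)$ is a uniform limit of finite maxima of these, so it is one too. Apply Proposition \ref{pr:S} to it, together with Markov's inequality and a union bound. For all $T,\eta>0$ and fine schedules, this gives
\begin{equation}\label{eq:short}
\BP_x(\tau_O\le T/\alpha)\le e^{-(V(x,O)-\eta)/\alpha},\qquad\tau_O=\min\{j\ge0:x_j\in O\}.
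\end{equation}

\begin{lemma}\label{le:flat}
$V(x,y)=0$ if $x$ and $y$ lie in the same component of $A$.
\end{lemma}
\begin{proof}
Let $u$ be a subsolution and $\gamma:[0,1]\to A$ a continuous definable path. By definable choice, pick points $\gamma_\eps(t)$ within $\eps$ of $\gamma(t)$ at which the slope is less than $\eps$. Each $\gamma_\eps$ consists of a bounded number of $C^1$ pieces with monotone coordinates, separated by jumps of size $O(\eps)$. Its length is therefore bounded. We show that the derivative of $u$ along these pieces, with respect to arclength, is at most $C\eps^{1/4}$ almost everywhere. Letting $\eps\to0$ then gives $u(\gamma(1))\le u(\gamma(0))$, which proves the lemma.

At almost every point $x$ of a piece, with unit tangent $e$, the chain rule and the bound on the slope give $|\langle d,e\rangle|\le C\eps$ for all $d\in\partial F(x)$. Let $\chi:\CM\to\BR^m$ be smooth and an analytic chart near $x$, with $\chi(x)=0$ and $\rd\chi(x)$ an isometry. Identify $e$ with $\rd\chi(x)e$. Choose a smooth vector field $\Xi$ with $\|\Xi\|\le2$ and $\rd\chi\,\Xi=e$ near $x$. Below, $C_x$ may depend on $x$ and $\eps$, while $C$ does not.

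Put $\beta=\eps^{1/4}$. On a fixed small ball around $0$, where $q$ is bounded below, add to $q(y,v)$ the multiple of $\langle\Xi(y),v\rangle$ that shifts the mean by $\beta\,\Xi(y)$. For small $\eps$ the result is a density whose relative entropy with respect to $q(y,\cdot)$ is at most $C\beta^2$. Let $\tilde\BE$ refer to the modified chain, started at $x$ with constant step $\alpha$.

Let $z_k=\chi(x_k)-k\alpha\beta e$. For almost every $y$, the mean of $z_{k+1}-z_k$ given $x_k=y$ is $\alpha a(y)+O(\alpha^2)$, where
\[
a(y)=\rd\chi(y)\bigl(\beta\,\Xi(y)-\grad F(y)\bigr)-\beta e .
\]
Near $x$ we have $a(y)=-\nabla(F\circ\chi^{-1})(\chi(y))+O(\bd(x,y))$. There, (T1) and the bound on the slope give $\langle a(y),\chi(y)\rangle\le C\eps\bd(x,y)$, and upper semicontinuity of $\partial F$ gives $|\langle a(y),e\rangle|\le C\eps$. So for almost all $y\in\CM$ and all $t\in[0,1]$,
\[
\langle a(y),\chi(y)-t\beta e\rangle\le C\eps(\bd(x,y)+t)+C_x\bd(x,y)^2 .
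\]
We have $z_0=0$ and $\tilde\BE\,\bd(x,x_k)^2\le C(k\alpha)^2$. For $k\ge1$, the point $x_k$ lies in a given null set with probability $O(e^{-c/\alpha^2})$. Summing the increments of $|z_k|^2$ up to $k=\lfloor t/\alpha\rfloor$ therefore gives
\[
\tilde\BE|z_k|^2\le C\eps t^2+C_x(t^3+\alpha).
\]
For small $t$ and all $y$, we have $u(y)\ge u(\chi^{-1}(t\beta e))-C|\chi(y)-t\beta e|-C_x\bd(x,y)^2$. The entropy inequality gives $\alpha\log\BE_xe^{u(x_k)/\alpha}\ge\tilde\BE u(x_k)-C\beta^2t$. Letting $\alpha\to0$, we obtain
\[
u(x)\ge S_tu(x)\ge u(\chi^{-1}(t\beta e))-C(\sqrt\eps+\beta^2)t-C_xt^{3/2}.
\]
Divide by $t\beta$ and let $t\to0$. The derivative is at most $C\eps^{1/4}$, as required.
\end{proof}

\begin{lemma}\label{le:wells}
If $V(x,y)=0$, then $F(y)\le F(x)$. If $y\notin L_i$, then $V(L_i,y)>0$. For every $x$ there is a well with $V(x,L_i)=0$.
\end{lemma}
\begin{proof}
Let $b>F(x)$, and let $O$ be the component of $\{F<b\}$ containing $x$. The first two assertions follow once we show that $V(x,y)>0$ for $y\notin O$.

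Choose $F(x)<b_1<b_2<b$ with $[b_1,b_2]\cap F(A)=\emptyset$. Take $N$ and $\lambda$ as in \eqref{eq:super}, for a $\delta$ such that $B(A,\delta)$ misses $\{b_1\le F\le b_2\}$. Let $u=\lambda\min(\max(F,b_1),b_2)$ on $O$ and $u=\lambda b_2$ elsewhere. This function is Lipschitz. For $\psi=e^{u/\alpha}$ we claim that
\[
P_\alpha^N\psi\le\psi+Ce^{\lambda b_1/\alpha}.
\]
This is trivial where $u=\lambda b_2$, and it follows from the Lipschitz property where $u=\lambda b_1$. From any other point, $x_N\notin O$ has probability at most $Ce^{-c/\alpha^2}$. On $O$ we have $\psi\le e^{\lambda F/\alpha}+e^{\lambda b_1/\alpha}$, so \eqref{eq:super} with $l=1$ proves the claim.

Iterating gives $P_\alpha^{lN}\psi\le(1+Cl)\psi$. Hence $u$ is a subsolution, and $V(x,y)\ge\lambda(b_2-b_1)$ for $y\notin O$.

For the last assertion, \eqref{eq:visit} and \eqref{eq:short} give $V(\cdot,A)=0$. Among the components $A'$ of $A$ with $V(x,A')=0$, take one on which $F$ is least. Suppose that some $z\in A'$ is not a local minimizer. Then there are $z_j\to z$ with $F(z_j)<F(z)$. Along a subsequence, $V(z_j,A'')=0$ for a fixed component $A''$. So $F(A'')<F(A')$ and $V(z,A'')=0$. Lemma \ref{le:flat} gives $V(x,A'')=0$, a contradiction.
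\end{proof}

\subsection{Hitting probabilities over long horizons}
\begin{proposition}\label{pr:hit}
There is $C_0$ with the following property. For every nonempty open set $O$ and every $\eta>0$ there is $T$ such that, for fine schedules and all $x$,
\begin{align}
\BP_x(\tau_O\le T/\alpha)&\ge e^{-(V(x,O)+\eta)/\alpha},\label{eq:lower}\\
\BP_x(\tau_O<M)&\le e^{-(V(x,O)-C_0\eta)/\alpha},\label{eq:upper}
\end{align}
where $M\le\infty$ is any horizon with $\sum_{j<M}e^{-\eta/\alpha_j}\le1$.
\end{proposition}
\begin{proof}
For \eqref{eq:lower}, choose a finite set $O'\subset O$ with $V(\cdot,O')\le V(\cdot,O)+\eta/4$. Choose a Lipschitz $\phi\le0$ that vanishes on $O'$ and equals $-\max V-2\eta$ outside $O$. By Lemma \ref{le:lip}, the functions $S_t\phi$ are uniformly Lipschitz. So $u=\sup_tS_t\phi$ is a uniform limit of finite maxima of them, and it is a subsolution. Since $u\ge0$ on $O'$, we have $u\ge-V(\cdot,O')$.

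Thus finitely many times $t_i$ satisfy $\max_iS_{t_i}\phi\ge-V(\cdot,O)-\eta/2$. Apply Proposition \ref{pr:S} at these times, and note that $e^{\phi/\alpha}\le\mathbf 1_O+e^{-(\max V+2\eta)/\alpha}$. This gives \eqref{eq:lower}.

For \eqref{eq:upper}, let $O_1,\dots,O_r$ be the $\delta$-neighborhoods of the components of $A$. By Lemma \ref{le:flat}, we can take $\delta$ so small that $V\le\eta$ on each $O_i\times O_i$. Take $T'$ from \eqref{eq:visit} with $L=\max V+\eta$. Outside an event of probability $e^{-\max V/\alpha}$, each interval $(j,j+T'/\alpha_j]$ with $j<M$ contains a visit to $\bigcup_iO_i$.

A \emph{passage} from $S$ to $S'$ is a pair of times $j\le j'\le j+T'/\alpha_j$ with $j<M$, $x_j\in S$ and $x_{j'}\in S'$. Let $S'$ be one of $O,O_1,\dots,O_r$. Given the past at a stopping time, the probability that a passage starts then or later is at most
\[
\min\Bigl(1,\sum_{j<M}e^{-(V(S,S')-\eta)/\alpha_j}\Bigr)\le e^{-(V(S,S')-2\eta)/\alpha},
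\]
by \eqref{eq:short}.

Suppose that $0<\tau_O<M$ and that the exceptional event does not occur. From time $0$, follow the path to its next visit to $O\cup\bigcup_iO_i$. If this visit is to $O_i$ and precedes $\tau_O$, skip to the last visit to $O_i$ before $\tau_O$, and repeat. This produces successive passages $\{x\}\to O_{i_1}\to\dots\to O_{i_s}\to O$ with distinct indices. The sum of their $V$-costs is at least $V(x,O)-r\eta$.

For a fixed list of indices, apply the strong Markov property at the earliest times by which the successive passages are completed. The probability of the list is at most $e^{-(V(x,O)-(3r+2)\eta)/\alpha}$. There are finitely many lists, so \eqref{eq:upper} holds with $C_0=3r+3$.
\end{proof}

We record two consequences. Given $\eta>0$, choose $\delta\le\eta$ such that the sets $B_i=B(L_i,\delta)$ are disjoint and $V\le\eta$ on each $B_i\times B_i$. Put $B_S=\bigcup_{i\in S}B_i$ and $M(\alpha)=\lceil e^{3\eta/\alpha}\rceil$. By Lemma \ref{le:wells}, $V(\cdot,B_\CI)=0$. Consider fine schedules with $\alpha_{M(\alpha)}\ge\alpha/2$. By \eqref{eq:lower}, the chain makes at least $c\alpha M(\alpha)$ attempts to reach $B_\CI$, each with conditional probability of success at least $e^{-2\eta/\alpha}$. Hence
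\begin{equation}\label{eq:return}
\sup_x\BP_x\bigl(x_j\notin B_\CI\text{ for }0<j<M(\alpha)\bigr)\le\exp(-e^{\eta/(2\alpha)}).
\end{equation}
Next, for a nonempty open set $O$ and fine schedules, Proposition \ref{pr:hit} applied with $5\eta$ gives
\begin{equation}\label{eq:both}
\alpha\log\BP_x(\tau_O\le M)=-V(L_i,O)+O(\eta)\qquad(x\in B_i,\ \alpha^{-2}\le M\le e^{4\eta/\alpha}).
\end{equation}
The constant in $O(\eta)$ depends only on $C_0$.

Both remaining proofs use the order balance equations of Connors and Kumar \cite{CK}.

\begin{lemma}\label{le:balance}
Let $\emptyset\ne I\subset\CI$ and $a\in\BR$. Let $\beta\in\BR^I$ depend on $\eta$, with $\max_i\beta_i=a+O(\eta)$. Suppose that, for every nonempty proper subset $S$ of $I$,
\begin{equation}\label{eq:balance}
\max_{i\in S,\,j\in I\setminus S}(\beta_i-V_{ij})=\max_{i\in S,\,j\in I\setminus S}(\beta_j-V_{ji})+O(\eta).
\end{equation}
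Then $\max_{i\in I}(\beta_i-V(L_i,\cdot))\to a-W_I$ uniformly as $\eta\to0$.
\end{lemma}
\begin{proof}
Taking $S$ to be a singleton shows that $\beta$ is bounded. Its limit points solve \eqref{eq:balance} without error. Two exact solutions $\beta,\beta'$ differ by a constant. Otherwise, normalize so that $\max(\beta-\beta')=0$ and take $S=\{i:\beta_i=\beta_i'\}$. Then the left sides for $\beta$ and $\beta'$ agree and the right sides do not.

By the Markov chain tree theorem \cite[Chapter 6, Lemma 3.1]{FW}, the chain on $I$ with jump rates $e^{-V_{ij}/\alpha}$ has invariant weights $e^{-(E_i^I+o(1))/\alpha}$. Its flows out of and into $S$ are equal, so $-E^I$ is an exact solution. Thus $\beta_i\to a-E_i^I+\min_jE_j^I$.
\end{proof}

\subsection{Proof of Theorem \ref{th:dim}}
The tails of $(\alpha_k)$ are arbitrarily fine. Let $\mathcal F_k$ be the history up to time $k$.

\paragraph{Part 1.}
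For every $\eta>0$ the series $\sum_je^{-\eta/\alpha_j}$ converges. So Proposition \ref{pr:hit}, with $M=\infty$, gives \eqref{eq:ever}.

Let $a<b$ be rationals for which $\{F\le a\}$ and $O=\{F>b\}$ are nonempty. By Lemma \ref{le:wells} and compactness, $V(\{F\le a\},O)>0$. By \eqref{eq:ever}, $\BP(O\text{ is visited infinitely often}\mid\mathcal F_k)$ tends to zero along the times at which $F(x_k)\le a$. By L\'evy's zero--one law, almost surely the two sets are not both visited infinitely often. Hence $F(x_k)$ converges. By dominated convergence for conditional expectations, for every $\theta>0$,
\[
\BP\Bigl(\sup_{j\ge k}|F(x_j)-F(x_k)|\ge\theta\Bigm|\mathcal F_k\Bigr)\to0\quad\text{almost surely}.
\]
Suppose that $\bd(x_k,A)\ge2\delta$. For a small fixed $t$, the next $t/\alpha_k$ iterates stay outside $B(A,\delta)$ with conditional probability tending to one. Apply \eqref{eq:super} with $l=\lfloor t/(N\alpha_k)\rfloor$ and Markov's inequality. With conditional probability tending to one, $F$ drops by at least $t/(8N)$. So almost surely there are only finitely many such $k$, and $\Lambda\subset A$.

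The upper bound in \eqref{eq:law} follows from \eqref{eq:ever} with $O=B(L_i,\delta)$ and $\delta\to0$. For the lower bound, choose a compact neighborhood $S$ of $L_i$ with $S\cap A=L_i$. For small $\delta$, Lemma \ref{le:wells} gives $V(B(L_i,\delta),\CM\setminus S)>0$. By \eqref{eq:ever}, a chain that enters $B(L_i,\delta)$ at a time $j\ge k$ stays in $S$ forever with probability tending to one as $k\to\infty$. On that event $\Lambda\subset L_i$. Apply \eqref{eq:ever} to $B(L_i,\delta)$ and let $\delta\to0$.

\paragraph{Part 2.}
Let $\eta\in(0,\rho/3)$ range over a sequence tending to zero. Cut time into blocks $[k_l,k_{l+1})$ with $k_{l+1}-k_l=M(\alpha_{k_l})=k_l^{3\eta/\rho+o(1)}$. The ratio of any two steps in adjacent blocks tends to one. By \eqref{eq:return} and the Borel--Cantelli lemma, almost surely every late block contains a visit to $B_\CI$. For $\eta$ small, depending on the trajectory, $B_i$ is visited infinitely often exactly when $i\in I$. In particular $I\neq\emptyset$.

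For a sequence $Z$ of zeros and ones, define its order by
\[
\ord Z=\sup\Bigl\{b\ge0:\ \sum_le^{-b/\alpha_{k_l}}Z_l=\infty\Bigr\},\qquad\sup\emptyset=-\infty .
\]
Thus $\ord Z\ge0$ exactly when $Z$ has infinitely many ones. Since $e^{-b/\alpha_k}=k^{-b/\rho+o(1)}$, the constant sequence $1$ has order $\rho-3\eta$.

Let $Z_l(i)$ indicate a visit to $B_i$ in block $l$, and put $\beta_i=\ord Z(i)$. Then $\max_i\beta_i=\rho-3\eta$. Let $O$ be one of the sets $B_j$ or a member of a countable base of nonempty open sets. Let $Z_l(i,O)$ indicate that $B_i$ is visited in block $l$, and that $O$ is visited at or after the first such visit and before time $k_{l+2}$.

By \eqref{eq:both}, the conditional mean of $Z_l(i,O)$ at that first visit is $e^{-(V(L_i,O)+O(\eta))/\alpha_{k_l}}$. A series of uniformly bounded nonnegative adapted variables diverges, almost surely, exactly when the series of its conditional means does. Apply this separately to even and odd $l$, for all rational $b\ge0$. Almost surely,
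\begin{equation}\label{eq:ord}
\begin{aligned}
\beta_i-V(L_i,O)>C\eta&\ \Longrightarrow\ \ord Z(i,O)\ge0,\\
\ord Z(i,O)\ge0&\ \Longrightarrow\ \ord Z(i,O)=\beta_i-V(L_i,O)+O(\eta).
\end{aligned}
\end{equation}

Let $S$ be a nonempty proper subset of $I$. Call $l$ \emph{outgoing} if $Z_l(i,B_j)=1$ for some $i\in S$ and $j\in I\setminus S$. Define \emph{incoming} symmetrically. Late consecutive visits to $B_\CI$ lie in $B_I$, and they occur in the same block or in adjacent blocks. So both kinds of index occur infinitely often.

If $l<l'<l''$ are late outgoing indices, the chain returns from $B_{I\setminus S}$ to $B_S$ during blocks $l$ to $l''$. Hence $[l,l'']$ contains an incoming index. The same holds with the roles exchanged, so the two counting functions are comparable. The weights $e^{-b/\alpha_{k_l}}$ are nonincreasing, so Abel summation shows that the outgoing and incoming indices have the same order. This order is nonnegative. By \eqref{eq:ord}, the balance equations \eqref{eq:balance} hold, and both sides are at least $-C\eta$.

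A set $O$ is visited infinitely often exactly when $\ord Z(i,O)\ge0$ for some $i\in I$. Let $\eta\to0$ and apply \eqref{eq:ord} and Lemma \ref{le:balance} with $a=\rho$. A basic open set $O$ is visited infinitely often if $\inf_OW_I<\rho$, and finitely often if $\inf_OW_I>\rho$. This is \eqref{eq:limitset}.

If $I$ has at least two elements, the lower bound $-C\eta$ and the bound $\beta_i\le\rho$ give $V_{ij}\le\rho$ for some $i\ne j$. If $i$ minimizes $E^I$, then $W_I\le V(L_i,\cdot)$. So $\Lambda$ contains every well $L_j$ with $V_{ij}<\rho$. It also contains a connected neighborhood of $L_i$. If $F$ is not constant, it maps this neighborhood onto a nondegenerate interval, whereas $F(\CZ)$ is finite. This proves the remaining assertions. \qed

\subsection{Proof of Theorem \ref{th:const}}
Averaging \eqref{eq:steer} over $y$ shows that a power of $P_\alpha$ dominates a positive multiple of the volume. Doeblin's theorem gives the first assertion.

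Fix $\eta>0$, put $M=M(\alpha)$, and run the chain in its stationary regime. Let $\beta_i=\alpha\log\pi_\alpha(B_i)$ and $p_i(O)=\BP(x_0\in B_i,\ \tau_O\le M)$. By \eqref{eq:both}, for small $\alpha$,
\[
\alpha\log p_i(O)=\beta_i-V(L_i,O)+O(\eta).
\]
Let $\epsilon_\alpha$ be the right side of \eqref{eq:return}. It is eventually smaller than $e^{-L/\alpha}$ for every $L$. Stationarity and union bounds give
\begin{equation}\label{eq:sandwich}
\frac{\max_ip_i(O)}{M+1}\le\pi_\alpha(O)=\BP(x_M\in O)\le\epsilon_\alpha+M\sum_ip_i(O).
\end{equation}
Taking $O=\CM$ gives $\max_i\beta_i=O(\eta)$. Taking $O=B_j$ then shows that all the $\beta_j$ are bounded below, so $\epsilon_\alpha$ is negligible in what follows.

For a nonempty proper subset $S$ of $\CI$, let $\phi(S)$ be the probability that $x_0\in B_S$ and that the next visit to $B_\CI$ is in $B_{\CI\setminus S}$. Crossings in the two directions alternate, so stationarity gives $\phi(S)=\phi(\CI\setminus S)$. Moreover,
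\[
\frac1M\max_{i\in S,\,j\notin S}p_i(B_j)\le\phi(S)\le\epsilon_\alpha+\sum_{i\in S,\,j\notin S}p_i(B_j).
\]
Hence $\beta$ satisfies \eqref{eq:balance} with $I=\CI$. By \eqref{eq:sandwich},
\[
\alpha\log\pi_\alpha(O)=\max_i\bigl(\beta_i-V(L_i,O)\bigr)+O(\eta).
\]
Let $\alpha\to0$ and then $\eta\to0$. Lemma \ref{le:balance} with $a=0$ gives the limit $-\inf_OW_\CI$.

Finally, $W_\CI(y)=0$ exactly when $V(L_i,y)=0$ for some $i$ minimizing $E_i^\CI$. By Lemma \ref{le:wells}, this means that $y\in L_i$. \qed

\end{document}
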